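# Learning Any Structured Preconditioner from Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a positive definite Hessian is available only through its products with vectors, and that an unknown member of a known family of $e^q$ matrices would precondition it to condition number $\kappa$. We show that $\tilde O(\kappa^{1/2}+q^{1/2}\kappa^{1/4})$ products suffice to construct a preconditioner with condition number $O(\kappa)$, and hence to solve the Newton system. Nothing is assumed about the family. For solving the system, the bound is optimal up to logarithmic factors, for every $q$ and every $\kappa$ above a constant. The method rests on a Gaussian identity: averaging the Jacobian of a smooth map over the span of three samples gives a matrix that is no larger in mean square than the map itself. We also obtain near-optimal structured approximations of arbitrary matrices in the spectral norm from $\tilde O(\sqrt q)$ products.

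## 1. Introduction

The Hessian of a large model can rarely be formed, but its product with a vector costs only a few passes through the computational graph (Pearlmutter, 1994). Hessian-free optimization (Martens, 2010) uses these products to solve the Newton system. With a preconditioner that achieves condition number $\kappa$, it needs about $\sqrt\kappa$ of them. The preconditioner, however, must usually be learned from passes of the same kind.

This was a main motivation for the Curvature Propagation (CP) method of Martens, Sutskever and Swersky (2012), which estimates the diagonal of the Hessian from randomized backward sweeps. The diagonal is only one of many useful structures. Others include Kronecker products, low-rank corrections, sparse factors and multilevel schemes, and each has been given its own estimators. We ask how many passes it takes to exploit an arbitrary structure.

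Let the structure be any family of at most $e^q$ positive definite matrices, so that $q$ is roughly its number of parameters. Suppose that some member achieves condition number $\kappa$. We prove that the worst-case number of Hessian-vector products needed to solve the Newton system is

$$\tilde\Theta\big(\kappa^{1/2}+q^{1/2}\kappa^{1/4}\big).$$

The upper bound is Theorem 2.6 and the lower bound is Theorem 5.1. In particular, choosing among $e^{\sqrt\kappa}$ preconditioners costs only logarithmic factors more than being told the best one. A Hessian that has some constant-quality preconditioner of description length $\tilde O(n)$ can be solved with $\tilde O(\sqrt n)$ products, without knowing what kind of preconditioner that is.

Previously, $\tilde O(\sqrt q)$ products were known to suffice for approximation in the Frobenius norm (Amsel et al., 2025), which does not control condition numbers. For preconditioning, the dictionary method of Jambulapati et al. (2023) gives $\tilde O(\kappa^2\,\mathrm{poly}(q))$.

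The exponent $1/4$ comes from combining two kinds of information. Sampling a random direction from the bottom of the spectrum costs about $\sqrt\kappa$ products, while inspecting a known direction costs one. We show that $k$ expensive samples yield a correction that is valid outside an explicit subspace of dimension $O(q/k)$. That subspace can be inspected directly, for a total of $k\sqrt\kappa+q/k$ products.

Our results count products and allow unlimited exact computation between them. The algorithm as written enumerates the family, and its output need not belong to the family. Particular families can be easier than the worst case.

## 2. Derivation of the method

We first show that a preconditioner can be improved by any matrix that distinguishes the top of the preconditioned spectrum from the bottom. We then show how to learn such a matrix. All proofs omitted here are in the appendix.

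### 2.1. Setting and notation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. The orthogonal projection onto a subspace $S$ is $\Pi_S$, and $\Pi_S^\perp=I-\Pi_S$. For positive definite $A$ and $B$, let

$$\operatorname{cond}(A,B)=\frac{\lambda_{\max}(B^{-1}A)}{\lambda_{\min}(B^{-1}A)},\qquad \operatorname{cond}(A)=\operatorname{cond}(A,I).$$

This quantity is symmetric, and $\operatorname{cond}(A,C)\le\operatorname{cond}(A,B)\operatorname{cond}(B,C)$.

An algorithm is given numbers $q,\kappa\ge1$ and $R\ge3$, a failure probability $\gamma\le1/2$, and a family $\mathcal P$ of positive definite $n\times n$ matrices. It may adaptively request products $Hv$ with an unknown symmetric matrix $H$. It is promised that

$$\ln|\mathcal P|\le q,\qquad \min_{P\in\mathcal P}\operatorname{cond}(H,P)\le\kappa,\qquad R^{-1}I\preceq H\preceq I. \tag{1}$$

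A vector $x$ solves $Hx=y$ to accuracy $\epsilon$ if $\|x-H^{-1}y\|_H\le\epsilon\|H^{-1}y\|_H$, where $\|v\|_H^2=v^\top Hv$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $R$, $1/\gamma$ and $1/\epsilon$.

We use a small absolute constant $\delta\in(0,1/2)$, which is fixed in the proof of Lemma 2.5. We put $K=8\kappa/\delta^2$, and let $p$ be an even integer with $p\ge\delta^{-1}\ln(n/\delta)$.

### 2.2. Separators

Let $G\succ0$ stand for the Hessian after the current preconditioner has been applied. Define

$$\Psi(G)=\operatorname{tr}G^p\cdot\operatorname{tr}G^{-p},\qquad \rho_+=\frac{G^p}{\operatorname{tr}G^p},\qquad \rho_-=\frac{G^{-p}}{\operatorname{tr}G^{-p}}.$$

The potential $\Psi$ tracks the condition number, since

$$\operatorname{cond}(G)^p\le\Psi(G)\le n^2\operatorname{cond}(G)^p. \tag{2}$$

**Lemma 2.1.** *If $0\preceq Y\preceq I$ and $Z=(I+Y)^{1/p}$, then*

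$$\Psi(Z^{-1/2}GZ^{-1/2})\le\big(1-\tfrac12\langle\rho_+,Y\rangle\big)\big(1+\langle\rho_-,Y\rangle\big)\Psi(G).$$

Call $Y$ a *separator* if $0\preceq Y\preceq I$, $\langle\rho_+,Y\rangle\ge0.3$ and $\langle\rho_-,Y\rangle\le0.01$. A separator multiplies the potential by at most $0.86$. Any other $0\preceq Y\preceq I$ multiplies it by at most $2$.

Whenever the family contains a much better preconditioner than the current one, it also supplies a separator. A *threshold projection* of $P$ is the projection onto its eigenvectors with eigenvalue greater than some $\tau>0$. Each $P$ has at most $n+1$ of these.

**Lemma 2.2.** *If $G\preceq P\preceq2\kappa G$ and $\operatorname{cond}(G)\ge K$, then some threshold projection $Q$ of $P$ satisfies $\langle\rho_-,Q\rangle\le\delta$ and $\langle\rho_+,I-Q\rangle\le\delta$.*

We cannot afford enough samples from $N(0,\rho_-)$ to identify this $Q$, so a projection fitted to the samples may overfit. The next two subsections show that the error caused by overfitting can be confined to a small, known subspace.

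### 2.3. Averaging a Jacobian over three samples

Let $x_1,x_2,x_3$ be independent samples from $N(0,\Sigma)$. For $\theta$ uniform on the unit sphere of $\mathbb R^3$, put $x_\theta=\theta_1x_1+\theta_2x_2+\theta_3x_3$. For each fixed $\theta$, the vector $x_\theta$ again has law $N(0,\Sigma)$.

**Lemma 2.3.** *Let $m:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, with $m$ and its Jacobian $Dm$ of polynomial growth. Let $\bar D=\mathbb E_\theta\,Dm(x_\theta)$. Then*

$$\mathbb E\|\bar D\,\Sigma^{1/2}\|_F^2\le\mathbb E\|m(x_1)\|^2,$$

*with equality when $m$ is odd.*

No derivative appears on the right. A nonlinear map that is small on typical samples, however quickly it oscillates, therefore yields a linear map that is small on fresh samples. Computing that linear map requires no knowledge of $\Sigma$.

### 2.4. The $m$ function

Let $\mathcal E$ be a finite set of orthogonal projections on $\mathbb R^d$, and let $h>0$ satisfy $\ln|\mathcal E|\le h$. Fix an integer $k\ge1$ and put $\beta=h/(k\delta)$. For a distribution $\pi$ on $\mathcal E$ and a vector $x$, define the reweighted distribution

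$$\pi^x(E)\propto\pi(E)\,e^{-\beta\|Ex\|^2}.$$

Choose $t$ uniformly from $\{0,\dots,k-1\}$. Starting from the uniform distribution, reweight successively by $t$ independent samples from $N(0,\Sigma)$, and call the result $\pi$. Define

$$m(x)=\mathbb E_{E\sim\pi^x}[Ex].$$

Since $\nabla_x\pi^x(E)=-2\beta\,\pi^x(E)(Ex-m(x))$, we have

$$Dm(x)=\mathbb E_{E\sim\pi^x}[E]-J(x),\qquad J(x)=2\beta\operatorname{Cov}_{E\sim\pi^x}(Ex)\succeq0. \tag{3}$$

Now draw three more samples and average both terms over $\theta$:

$$\bar E=\mathbb E_\theta\,\mathbb E_{E\sim\pi^{x_\theta}}[E],\qquad \bar J=\mathbb E_\theta\,J(x_\theta).$$

Let $S$ be the span of the top $\min(d,\lceil\beta\rceil)$ eigenvectors of $\bar J$. We have used at most $k+2$ samples, and $\bar E$ is a convex combination of members of $\mathcal E$.

**Theorem 2.4.** *If $\operatorname{tr}\Sigma\le1$ and some $E_*\in\mathcal E$ has $\langle\Sigma,E_*\rangle\le\delta$, then*

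$$\mathbb E\,\|\Pi_S^\perp\bar E\,\Sigma^{1/2}\|_F\le6\sqrt\delta.$$

### 2.5. Constructing a separator

Suppose we can multiply by $G$ and are given a finite family $\mathcal G$ of positive definite matrices. Let $u$ be a polynomial of degree $O(\sqrt K\log p)$ with

$$|su(s)-1|\le\frac1{2p}\qquad\text{for } s\in\Big[\frac1{4K},\,2\Big].$$

The usual Chebyshev approximation of $1/s$ has this property. Below, $g$ and $g'$ always denote fresh standard Gaussian vectors.

1. Compute $\hat\lambda=\|G^pg\|^{1/p}$, and let $F=G/\hat\lambda$.
2. Let $t_-$ and $t_+$ be averages of $\lceil8/\delta\rceil$ independent copies of $\|u(F)^{p/2}g\|^2$ and $\|F^{p/2}g\|^2$, respectively.
3. Let $\mathcal E$ consist of the matrices $Q\oplus(I-Q)$, where $Q$ is a threshold projection of a member of $\mathcal G$. Apply Section 2.4 with $h=\ln((n+1)|\mathcal G|)$ to samples of
$$x=\tfrac14\big(t_-^{-1/2}u(F)^{p/2}g,\ \ t_+^{-1/2}F^{p/2}g'\big)\in\mathbb R^{2n}.$$
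This gives $\bar E=\bar Q\oplus(I-\bar Q)$ and a subspace $S$.
4. Let $V\subseteq\mathbb R^n$ be spanned by the first and second halves of a basis of $S$. Multiply $F$ by a basis of $V$, and form
$$\Lambda=\Pi_V^\perp\bar Q+\Pi_VF.$$
5. Return $Y=\Lambda^\top\Lambda/3$. If $Y\not\preceq I$, or if a step is undefined, return $Y=0$.

Step 4 uses the learned matrix outside $V$ and the Hessian itself inside $V$.

**Lemma 2.5.** *This procedure makes $O(kp\sqrt\kappa\log p+h/k)$ products with $G$. If $K\le\operatorname{cond}(G)\le2K$ and some $P\in\mathcal G$ satisfies $G\preceq P\preceq2\kappa G$, then it returns a separator with probability at least $0.99$.*

### 2.6. The complete algorithm

To keep the condition number below $2K$ throughout, we start with a heavily damped Hessian and remove the damping slowly.

If $\kappa\ge R$, return $M=I$. Otherwise enlarge the family to include a grid of scales:

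$$\mathcal P'=\{2^jP/\|P\|:\ P\in\mathcal P,\ j\in\mathbb Z,\ R^{-1}\le2^j\le2\kappa\}.$$

Put $L=\ln(en\ln R/\gamma)$, and take $p=\Theta(L)$ with a sufficiently large constant. Set

$$k=\lceil q^{1/2}\kappa^{-1/4}\rceil,\qquad \lambda_t=1.03^{-t/p},\qquad N=\lceil p\ln R/\ln1.03\rceil.$$

Start from $M_0=I$, and write $G_t=M_t^{-1/2}(H+\lambda_tI)M_t^{-1/2}$. A product with $G_t$ costs one product with $H$. For $t=0,\dots,N-1$:

1. Obtain $Y_t$ by applying Section 2.5 to $G_t$ and the family $\{M_t^{-1/2}(P+\lambda_tI)M_t^{-1/2}:P\in\mathcal P'\}$.
2. Set $M_{t+1}=M_t^{1/2}(I+Y_t)^{1/p}M_t^{1/2}$.

Finally, return $M=2\|G_N^pg\|^{1/p}M_N$.

**Theorem 2.6.** *There is an absolute constant $C$ such that, under promise (1), the algorithm makes*

$$O\big((\kappa^{1/2}+q^{1/2}\kappa^{1/4})\,L^3\log R\big)$$

*products with $H$, and with probability at least $1-\gamma$ its output satisfies $H\preceq M\preceq C\kappa H$.*

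Conjugate gradients preconditioned by $M$ then solves any system $Hx=y$ to accuracy $\epsilon$ with $O(\sqrt\kappa\log(2/\epsilon))$ further products.

## 3. Would CP samples alone suffice?

When all local curvature matrices are positive semidefinite, a CP sweep with Gaussian noise outputs a sample from $N(0,H)$. One might simply collect these vectors and fit the family to them. This works for the diagonal. For general families it requires quadratically more passes than Theorem 2.6, even when $H$ belongs to the family.

**Theorem 3.1.** *For all $q\ge2$ and $B\ge1$ there is a family $\mathcal P$ in dimension $O(q)$, with $\ln|\mathcal P|\le q$ and all eigenvalues in $[1/(2B),1]$, for which the following holds. Suppose an estimator sees only independent samples from $N(0,H)$, and for every $H\in\mathcal P$ returns $M$ with $\operatorname{cond}(H,M)\le B$ with probability at least $2/3$. Then it uses $\Omega(q/\log(2B))$ samples.*

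## 4. Applications

### 4.1. Families with real parameters

Suppose $\mathcal P$ is infinite and closed under positive scaling. A good member can be scaled so that $R^{-1}I\preceq P\preceq\kappa I$. Perturbing it by at most $1/(3R)$ in spectral norm at most doubles $\operatorname{cond}(H,P)$. We may therefore replace this bounded part of $\mathcal P$ by a net of that resolution.

If $\mathcal P$ lies in a linear space of dimension $s$, a volume bound gives $q=O(s\log(\kappa R))$. The cost is then $\tilde O(\kappa^{1/2}+s^{1/2}\kappa^{1/4})$. This covers any fixed sparsity pattern, Toeplitz matrices, and signed combinations of any $s$ given matrices. For Kronecker products of two $d\times d$ factors, taking a net for each factor gives $\tilde O(\kappa^{1/2}+d\kappa^{1/4})$.

### 4.2. Unknown structure

Fix any convention by which binary strings $w$ describe positive definite matrices $P_w$. For example, $w$ might list the edges and weights of a linear computational graph that applies $P_w^{-1}$. Put $\kappa_w=\operatorname{cond}(H,P_w)$.

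**Corollary 4.1.** *There is an algorithm that, knowing only that $R^{-1}I\preceq H\preceq I$, solves $Hx=y$ to accuracy $\epsilon$. With probability at least $1-\gamma$, the number of products it makes is*

$$\tilde O\Big(\min_w\big\{\kappa_w^{1/2}+|w|^{1/2}\kappa_w^{1/4}\big\}\Big).$$

### 4.3. Indefinite Hessians and Jacobians

Preconditioning contains spectral-norm approximation as a special case, with no assumption of symmetry or definiteness.

**Corollary 4.2.** *Let $A$ be a real matrix with $\|A\|\le1$, and let $\mathcal B$ be a family of at most $e^q$ matrices. Suppose we are given $\nu\in(0,1]$ with $\min_{B\in\mathcal B}\|A-B\|\le\nu$. Then $\tilde O(\sqrt q)$ products with $A$ and $A^\top$ suffice to find $B\in\mathcal B$ with $\|A-B\|=O(\nu)$, with probability at least $1-\gamma$. Here $\tilde O$ also hides logarithms of $1/\nu$.*

### 4.4. Non-quadratic objectives

Suppose $P\preceq\nabla^2f(x)\preceq\kappa P$ for all $x$ and some unknown $P\in\mathcal P$. Apply Theorem 2.6 once, to the Hessian at the starting point, scaled as in (1). Then $M/(C\kappa^2)\preceq\nabla^2f(x)\preceq\kappa M$ everywhere. Accelerated gradient descent in the $M$-norm reduces the objective gap by a factor $\epsilon$ with $O(\kappa^{3/2}\log(2/\epsilon))$ gradients. We do not claim that this last exponent is optimal.

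## 5. Hardness of using fewer products

The bound of Theorem 2.6 is already tight for low-rank modifications of the identity. This holds even when only one system must be solved, to constant accuracy.

**Theorem 5.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. For all $q\ge1$ and $\kappa\ge\kappa_0$, there are a dimension $n=O(\kappa^{1/2}+q^{1/2}\kappa^{1/4})$, a bound $R=O(n^2)$ and a family $\mathcal P$ with $\ln|\mathcal P|\le q$, such that any randomized algorithm that solves $Hx=e_1$ to accuracy $1/2$, with probability at least $2/3$ for every $H$ satisfying (1), makes at least*

$$c\left(\kappa^{1/2}+\frac{q^{1/2}\kappa^{1/4}}{\sqrt{\ln(q\kappa)}}\right)$$

*products in the worst case.*

When the second term exceeds the first by a large enough constant, the same lower bound applies to constructing an $O(\kappa)$ preconditioner, because conjugate gradients would then finish the task.

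The hard instance is a square Wishart matrix. Only about $n/\sqrt\kappa$ of its eigenvalues are smaller than $1/\kappa$ times the largest. It therefore has a preconditioner of quality $\kappa$ with $q\approx n^2/\sqrt\kappa$ parameters. Solving it nevertheless takes $\Omega(n)$ products, and $n\approx q^{1/2}\kappa^{1/4}$. The following lemma gives this hardness at constant accuracy, using the conditional Wishart argument of Braverman et al. (2020).

**Lemma 5.2.** *Let $W=XX^\top$, where $X$ is $n\times n$ with independent standard Gaussian entries. Let $V$ be the span of $T\le n-3$ adaptively chosen queries to $W$. Then*

$$\mathbb E\max_{x\in V}\,(2e_1^\top x-x^\top Wx)\le\frac{T}{n-1-T}.$$

## 6. Related work

Martens, Sutskever and Swersky (2012), extending Chapelle and Erhan (2011), estimate Hessian entries from random vectors whose second moment is the Hessian. We likewise work with Gaussian samples of curvature, but we filter them toward the two ends of the spectrum and use them to choose further queries.

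The closest work is that of Amsel et al. (2025). They show that $\tilde O(\sqrt q)$ products suffice for near-optimal approximation from any family of size $e^q$ in the Frobenius norm, and that this is essentially tight. The formulation in terms of arbitrary finite families, the square-root saving and the extension by covering numbers are due to them. A near-optimal Frobenius approximation can have arbitrarily large relative error on small eigenvalues. Theorem 2.6 controls every eigenvalue multiplicatively and determines the dependence on $\kappa$. Corollary 4.2 is the spectral-norm counterpart of their theorem, with a larger approximation constant.

Jambulapati et al. (2023) find near-optimal diagonal preconditioners with $\tilde O(\kappa^{3/2})$ products. For nonnegative combinations of a positive semidefinite dictionary they use $\kappa^2$ products, times factors polylogarithmic in the dictionary size and other parameters. Their algorithms are computationally efficient for small explicit dictionaries and come within a factor $1+\epsilon$ of the optimum. Ours has neither property. They also use a gradual removal of damping, which we borrow. Qu et al. (2022), Gao et al. (2023) and Kunstner et al. (2023) give other methods for the diagonal family.

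The potential $\Psi$ is a standard Schatten-norm surrogate for the condition number, used recently by Lutz et al. (2026). The entropy estimate in Theorem 2.4 is the usual one for exponential weights. Differentiating an exponentially weighted average to produce a covariance, as in (3), is familiar from Leung and Barron (2006). Lemma 2.3 combines the classical Hermite formula for correlated Gaussians with Archimedes' theorem on the sphere. We do not know of an earlier statement of it, or of Theorem 2.4.

The $\Omega(n)$ hardness of Wishart matrices is due to Braverman et al. (2020). Section 5 adds the comparison with the description length of a preconditioner.

## Appendix: Proofs

### A.1. Proof of Lemma 2.1

The Lieb–Thirring inequality states that $\operatorname{tr}(B^{1/2}AB^{1/2})^p\le\operatorname{tr}(A^pB^p)$ for $A,B\succeq0$ and $p\ge1$ (Lieb and Thirring, 1976). Put $G'=Z^{-1/2}GZ^{-1/2}$. Applying the inequality to $G'$ and to $G'^{-1}=Z^{1/2}G^{-1}Z^{1/2}$ gives

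$$\operatorname{tr}G'^{\,p}\le\operatorname{tr}\big(G^p(I+Y)^{-1}\big),\qquad \operatorname{tr}G'^{\,-p}\le\operatorname{tr}\big(G^{-p}(I+Y)\big).$$

Use $(I+Y)^{-1}\preceq I-Y/2$ and multiply the two bounds. ∎

### A.2. Proof of Lemma 2.2

For positive numbers $a_1,\dots,a_n$, Hölder's inequality gives

$$\frac{\sum_ia_i^{p-1}}{\sum_ia_i^p}\le\frac{n^{1/p}}{(\sum_ia_i^p)^{1/p}}\le\frac{e^\delta}{\max_ia_i}.$$

Applying this to the eigenvalues of $G^{-1}$ and of $G$, we obtain

$$\langle\rho_-,G\rangle\le e^\delta\lambda_{\min}(G),\qquad \langle\rho_+,G^{-1}\rangle\le e^\delta/\lambda_{\max}(G). \tag{4}$$

Let $Q$ be the threshold projection of $P$ at $\tau=\delta\lambda_{\max}(G)/2$. Then

$$Q\preceq P/\tau\preceq2\kappa G/\tau,\qquad I-Q\preceq\tau P^{-1}\preceq\tau G^{-1}.$$

Since $e^\delta\le2$, (4) gives $\langle\rho_+,I-Q\rangle\le\delta$ and $\langle\rho_-,Q\rangle\le8\kappa/(\delta\operatorname{cond}(G))\le\delta$. ∎

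### A.3. Proof of Lemma 2.3

Write $x_i=\Sigma^{1/2}g_i$ with $g_i$ standard Gaussian. Put $g_\theta=\sum_i\theta_ig_i$ and $\phi(g)=m(\Sigma^{1/2}g)$. Then $\bar D\Sigma^{1/2}=\mathbb E_\theta D\phi(g_\theta)$.

Expand $\phi=\sum_\alpha\phi_\alpha\mathrm h_\alpha$ in orthonormal Hermite polynomials, with vector coefficients $\phi_\alpha$. The growth assumptions place $\phi$ in the Gaussian Sobolev space. Hence $\partial_i\phi=\sum_\alpha\sqrt{\alpha_i}\,\phi_\alpha\mathrm h_{\alpha-e_i}$ and $\sum_\alpha|\alpha|\|\phi_\alpha\|^2<\infty$.

For fixed unit vectors $\theta$ and $\theta'$, the vectors $g_\theta$ and $g_{\theta'}$ are standard Gaussian with cross-covariance $sI$, where $s=\theta^\top\theta'$. Thus $\mathbb E[\mathrm h_\alpha(g_\theta)\mathrm h_{\alpha'}(g_{\theta'})]$ is $s^{|\alpha|}$ if $\alpha=\alpha'$, and is zero otherwise. It follows that

$$\mathbb E\langle D\phi(g_\theta),D\phi(g_{\theta'})\rangle=\sum_{\alpha\ne0}|\alpha|\,s^{|\alpha|-1}\|\phi_\alpha\|^2.$$

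This series converges uniformly for $s\in[-1,1]$.

If $\theta$ and $\theta'$ are independent and uniform on the unit sphere of $\mathbb R^3$, then $s$ is uniform on $[-1,1]$. The mean of $js^{j-1}$ is then $1$ for odd $j$ and $0$ for even $j$. By Fubini's theorem,

$$\mathbb E\|\bar D\Sigma^{1/2}\|_F^2=\sum_{|\alpha|\text{ odd}}\|\phi_\alpha\|^2\le\mathbb E\|m(x_1)\|^2.$$

If $m$ is odd, the coefficients of even degree vanish and equality holds. ∎

### A.4. Proof of Theorem 2.4

Let $z_1,\dots,z_k$ be independent samples from $N(0,\Sigma)$. Let $\pi_0$ be uniform, and put $\pi_j=\pi_{j-1}^{z_j}$. Define

$$\ell_j=\mathbb E_{E\sim\pi_j}\|Ez_j\|^2,\qquad w_j=\mathbb E_{E\sim\pi_{j-1}}e^{-\beta\|Ez_j\|^2}.$$

We have $0\le\mathrm{KL}(\pi_j\|\pi_{j-1})=-\beta\ell_j-\ln w_j$. The normalizing constants telescope:

$$\prod_jw_j=\mathbb E_{E\sim\pi_0}e^{-\beta\sum_j\|Ez_j\|^2}\ge e^{-h-\beta\sum_j\|E_*z_j\|^2}.$$

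Consequently

$$\frac1k\sum_j\mathbb E\,\ell_j\le\frac h{\beta k}+\langle\Sigma,E_*\rangle\le2\delta.$$

The construction uses $\pi=\pi_t$, with $t$ uniform in $\{0,\dots,k-1\}$. Put $\ell(x)=\mathbb E_{E\sim\pi^x}\|Ex\|^2$. For a fresh sample $x$, the variable $\ell(x)$ has the law of $\ell_{t+1}$, so $\mathbb E\,\ell(x)\le2\delta$.

Jensen's inequality gives $\|m(x)\|^2\le\ell(x)$, and (3) gives $\operatorname{tr}J(x)\le2\beta\ell(x)$. The map $m$ is smooth, with $\|m(x)\|\le\|x\|$ and $\|Dm(x)\|\le1+2\beta\|x\|^2$. Apply Lemma 2.3 conditionally on $\pi$, and recall that each $x_\theta$ has law $N(0,\Sigma)$. This gives

$$\mathbb E\|(\bar E-\bar J)\Sigma^{1/2}\|_F^2\le2\delta,\qquad \mathbb E\operatorname{tr}\bar J\le4\beta\delta.$$

Because $\bar J\succeq0$, the definition of $S$ implies $\|\Pi_S^\perp\bar J\|\le\operatorname{tr}\bar J/\beta$. Also $\|\Sigma^{1/2}\|_F\le1$. Therefore

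$$\mathbb E\|\Pi_S^\perp\bar E\Sigma^{1/2}\|_F\le\mathbb E\|(\bar E-\bar J)\Sigma^{1/2}\|_F+\mathbb E\|\Pi_S^\perp\bar J\|\le\sqrt{2\delta}+4\delta\le6\sqrt\delta.\qquad∎$$

### A.5. Proof of Lemma 2.5

Step 1 takes $p$ products. Steps 2 and 3 draw $k+O(1)$ samples, each costing $O(p\sqrt\kappa\log p)$ products. Since $F$ is symmetric, step 4 determines $\Pi_VF$ with $\dim V\le2\lceil h/(k\delta)\rceil$ products. This proves the count.

Now assume the hypotheses on $G$ and $\mathcal G$. In the rest of this proof, the constants in $O(\cdot)$ do not depend on $\delta$.

*Step 1.* Let $g_1$ be the component of $g$ along a top eigenvector of $G$. Then

$$|g_1|\,\lambda_{\max}(G)^p\le\|G^pg\|\le\|g\|\,\lambda_{\max}(G)^p. \tag{5}$$

Except with probability $2\delta$, we have $|g_1|\ge\delta$ and $\|g\|^2\le n/\delta$. The choice of $p$ then gives $\lambda_{\max}(F)\in[e^{-\delta},e^\delta]$, and hence $\lambda_{\min}(F)\in[1/(4K),2/K]$. Condition on such an outcome. By the definition of $u$,

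$$\tfrac12F^{-p}\preceq u(F)^p\preceq2F^{-p}.$$

*Step 2.* For a centered Gaussian vector, the variance of the squared norm is at most twice its squared mean. By Chebyshev's inequality, both $t_-$ and $t_+$ lie between $1/2$ and $3/2$ times their means, except with probability $2\delta$. Condition on such an outcome. The covariance $\Sigma$ of the samples in step 3 then satisfies

$$\tfrac1{100}(\rho_-\oplus\rho_+)\preceq\Sigma\preceq\tfrac12(\rho_-\oplus\rho_+). \tag{6}$$

*Step 3.* By (6) and Lemma 2.2, the hypotheses of Theorem 2.4 hold. Markov's inequality gives $\|\Pi_S^\perp\bar E\Sigma^{1/2}\|_F\le\delta^{1/4}$, except with probability $6\delta^{1/4}$. Since $S\subseteq V\oplus V$, (6) then implies

$$\|\Pi_V^\perp\bar Q\rho_-^{1/2}\|_F\le10\delta^{1/4},\qquad \|\Pi_V^\perp(I-\bar Q)\rho_+^{1/2}\|_F\le10\delta^{1/4}. \tag{7}$$

*Step 4.* The bounds (4) also hold with $F$ in place of $G$. Thus

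$$\|F\rho_-^{1/2}\|_F^2\le2\langle\rho_-,F\rangle\le8/K\le\delta^2.$$

For $0<s\le2$ we have $(1-s)^2\le2(s+s^{-1}-2)$, so

$$\|(I-F)\rho_+^{1/2}\|_F^2\le2(e^\delta+e^{2\delta}-2)=O(\delta).$$

Combine these two bounds with (7) and the identity $I-\Lambda=\Pi_V^\perp(I-\bar Q)+\Pi_V(I-F)$. We get

$$\|\Lambda\rho_-^{1/2}\|_F=O(\delta^{1/4}),\qquad \|(I-\Lambda)\rho_+^{1/2}\|_F=O(\delta^{1/4}).$$

*Step 5.* We have $\Lambda^\top\Lambda=\bar Q\Pi_V^\perp\bar Q+F\Pi_VF\preceq(1+e^{2\delta})I$. For $Y=\Lambda^\top\Lambda/3$, using $\|\rho_+^{1/2}\|_F=1$,

$$\langle\rho_-,Y\rangle=O(\delta^{1/2}),\qquad \langle\rho_+,Y\rangle\ge\tfrac13-O(\delta^{1/4}).$$

Fix $\delta$ small enough that these bounds make $Y$ a separator and that $4\delta+6\delta^{1/4}\le0.01$. ∎

### A.6. Proof of Theorem 2.6

If $\kappa\ge R$, then $H\preceq I\preceq\kappa H$. Assume therefore that $\kappa<R$.

Some multiple of a member of $\mathcal P$ lies between $H$ and $\kappa H$, and its norm is in $[R^{-1},\kappa]$. Rounding this norm up to a power of two gives $P_*\in\mathcal P'$ with $H\preceq P_*\preceq2\kappa H$. For every $\lambda\ge0$,

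$$H+\lambda I\preceq P_*+\lambda I\preceq2\kappa(H+\lambda I).$$

So the family used in each round satisfies the hypothesis of Lemma 2.5.

Write $\Psi_t=\Psi(G_t)$. Replacing $M_t$ by $M_{t+1}$ gives a preconditioned matrix with the same eigenvalues as $Z^{-1/2}G_tZ^{-1/2}$, where $Z=(I+Y_t)^{1/p}$. Replacing $\lambda_t$ by $\lambda_{t+1}$ then multiplies each ordered eigenvalue by a factor in $[1.03^{-1/p},1]$. This multiplies the potential by at most $1.03$.

By Lemma 2.1, we always have $\Psi_{t+1}\le3\Psi_t$. When $K\le\operatorname{cond}(G_t)\le2K$, Lemma 2.5 gives the stronger bound

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le1.03\,(0.99\cdot0.86+0.01\cdot2)\,\Psi_t\le0.9\,\Psi_t.$$

Let $A_t$ be the event that $\operatorname{cond}(G_s)\le2K$ for all $s<t$, and let $a_t=\mathbb E[\Psi_t\mathbf 1_{A_t}]$. When $\operatorname{cond}(G_t)<K$, (2) gives $\Psi_t\le n^2K^p$. Therefore

$$a_{t+1}\le0.9\,a_t+3n^2K^p.$$

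Since $\operatorname{cond}(G_0)\le2$, induction gives $a_t\le30n^2K^p$ for all $t$.

If $t$ is the first time at which $\operatorname{cond}(G_t)>2K$, then $A_t$ holds and $\Psi_t>(2K)^p$. By Markov's inequality and a union bound, the probability that this happens for some $t\le N$ is at most $30Nn^22^{-p}$.

By (5), the final estimate $\|G_N^pg\|^{1/p}$ is within a factor $2$ of $\lambda_{\max}(G_N)$, except with probability $2^{-p}+n4^{-p}$. Since $N=O(p\ln R)$, these failure probabilities sum to at most $\gamma$ when $p/L$ is a sufficiently large constant. On the remaining event, $\lambda_N\le R^{-1}$ gives

$$H\preceq H+\lambda_NI\preceq M\preceq8K(H+\lambda_NI)\preceq16KH.$$

Finally, $|\mathcal P'|=O(|\mathcal P|\log R)$, so $h\le q+O(L)$ in every round. The total number of products is

$$O(L\log R)\cdot O\big(kL^2\sqrt\kappa+(q+L)/k\big).$$

Substituting the value of $k$ gives the stated bound. ∎

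### A.7. Proof of Theorem 3.1

In dimension $O(q)$ there are $\lfloor e^q\rfloor$ unit vectors $v_i$ with $|v_i^\top v_j|\le1/2$ for $i\ne j$. Random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $\mu=1/(2B)$ and $P_i=I-(1-\mu)v_iv_i^\top$.

For $i\ne j$ we have $v_i^\top P_iv_i=\mu$ and $v_i^\top P_jv_i\ge3/4$. Hence

$$\operatorname{cond}(P_i,P_j)\ge(3/(4\mu))^2>B^2.$$

A matrix $M$ with $\operatorname{cond}(P_i,M)\le B$ therefore identifies $i$.

The KL divergence of $N(0,P_i)$ from $N(0,I)$ is $\frac12(\mu-1-\ln\mu)\le\frac12\ln(2B)$. So $T$ samples carry at most $\frac T2\ln(2B)$ nats of information about a uniformly random $i$. Fano's inequality requires at least $\frac23\ln\lfloor e^q\rfloor-\ln2=\Omega(q)$. ∎

### A.8. Proofs of Corollaries 4.1 and 4.2

*Corollary 4.1.* Try budgets $B=1,2,4,\dots$. For each budget and each $\kappa=4^j\le B^2$, run the algorithm of Theorem 2.6 on the family consisting of $I$ and all $P_w$ with $|w|\le B^2/\sqrt\kappa$. Follow it with $O(\sqrt\kappa\log(R/\epsilon))$ steps of preconditioned conjugate gradients. Each run takes $\tilde O(B)$ products, whether or not its promise holds.

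Stop when $\|Hx-y\|\le\epsilon R^{-1/2}\|y\|$. This certifies accuracy $\epsilon$, since

$$\|x-H^{-1}y\|_H^2\le R\|Hx-y\|^2\le\epsilon^2y^\top H^{-1}y.$$

Conversely, accuracy $\epsilon/R$ is enough to pass the test. Once $B\ge2(\kappa_w^{1/2}+|w|^{1/2}\kappa_w^{1/4})$, the run with $\kappa\in[\kappa_w,4\kappa_w)$ includes $P_w$. It therefore passes with probability at least $1-\gamma$. A run with $\kappa\ge R$ always passes, so each budget involves $O(\log R)$ runs. Summing over the budgets proves the claim. ∎

*Corollary 4.2.* For a matrix $B$, put

$$T_B=\begin{pmatrix}I&B/\nu\\0&I\end{pmatrix},\qquad P_B=T_B^\top T_B.$$

Let $H=P_A$. A product with $H$ takes one product with $A$ and one with $A^\top$. The spectrum of $H$ lies in $[\nu^2/4,4/\nu^2]$, so after a known rescaling we can take $R=16/\nu^4$.

If $\|A-B\|\le\nu$, then $T_AT_B^{-1}=T_{A-B}$ and its inverse both have norm at most $2$. Thus $\operatorname{cond}(H,P_B)\le16$. Theorem 2.6 gives $H\preceq M\preceq16CH$ from $\tilde O(\sqrt q)$ products.

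Partition $M$ into blocks and set $\hat A=\nu M_{11}^{-1}M_{12}$. Among vectors with second block $v$, the vector $w=(-\hat Av/\nu,\,v)$ minimizes $w^\top Mw$. Comparing it with $w'=(-Av/\nu,\,v)$ gives

$$\nu^{-2}\|(A-\hat A)v\|^2\le w^\top Hw\le w^\top Mw\le w'^\top Mw'\le16C\|v\|^2.$$

So $\|A-\hat A\|\le4\sqrt C\,\nu$. The member of $\mathcal B$ nearest to $\hat A$ is within $(1+8\sqrt C)\nu$ of $A$. ∎

### A.9. Proof of Lemma 5.2

We may assume that the algorithm is deterministic and that its queries are orthonormal. Let $V_t$ be the span of the first $t$ queries. Let $x_t$ maximize $2e_1^\top x-x^\top Wx$ over $V_t$, with value $\alpha_t$ and residual $z_t=e_1-Wx_t\in V_t^\perp$.

Let $W_t$ be the Schur complement of $W$ on $V_t^\perp$, extended by zero on $V_t$. The first $t$ answers determine $\alpha_t$, $z_t$ and $W-W_t$. We claim that, conditionally on these answers, $W_t$ is a square Wishart matrix of dimension $d=n-t$.

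The claim holds for $t=0$. Given the claim for $t$, the next query $v$ reveals exactly $W_tv$. By rotation invariance and Bartlett's decomposition,

$$W_tv=\xi v+\sqrt\xi\,g.$$

Here $\xi\sim\chi^2_d$, the vector $g$ is standard Gaussian on $V_{t+1}^\perp$, the matrix $W_{t+1}$ is square Wishart of dimension $d-1$, and the three are independent. This proves the claim for $t+1$.

One step of Gaussian elimination gives

$$\alpha_{t+1}=\alpha_t+\frac{(v^\top z_t)^2}\xi,\qquad z_{t+1}=z_t-(v^\top z_t)v-\frac{v^\top z_t}{\sqrt\xi}\,g.$$

Since $\mathbb E[1/\xi]=1/(d-2)$, we have

$$\mathbb E[\alpha_{t+1}-\alpha_t]\le\frac{\mathbb E\|z_t\|^2}{d-2},\qquad \mathbb E\|z_{t+1}\|^2\le\frac{d-1}{d-2}\,\mathbb E\|z_t\|^2.$$

Starting from $z_0=e_1$, the second inequality gives $\mathbb E\|z_t\|^2\le(n-1)/(n-1-t)$. Hence

$$\mathbb E\,\alpha_T\le\sum_{t<T}\frac{n-1}{(n-1-t)(n-2-t)}=\frac T{n-1-T}.\qquad∎$$

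### A.10. Proof of Theorem 5.1

Let $W$ be as in Lemma 5.2 and put $H=W/(9n)$. Throughout, $n$ exceeds a sufficiently large absolute constant. The choice of $\kappa_0$ will ensure this.

*Solving is hard.* Suppose an algorithm makes at most $n/100-1$ queries, and count its output as one more query. Let $\alpha$ be the maximum in Lemma 5.2, so that $\mathbb E\,\alpha\le1/98$. For every $x$,

$$\|x-W^{-1}e_1\|_W^2=(W^{-1})_{11}-(2e_1^\top x-x^\top Wx).$$

Accuracy $1/2$ therefore requires $\alpha\ge\frac34(W^{-1})_{11}$.

The variable $(W^{-1})_{11}$ has the law of $1/\chi_1^2$, so it is at least $1/4$ with probability at least $0.95$. By Markov's inequality, the algorithm succeeds with probability at most $0.05+\Pr[\alpha\ge3/16]\le0.11$.

It remains to find a family for which (1) holds with probability at least $0.9$. A correct algorithm would then succeed with probability at least $0.6$, and so would need $\Omega(n)$ queries.

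*The spectrum.* Order eigenvalues increasingly. We use two standard facts. Gaussian concentration gives $\Pr[\|X\|>3\sqrt n]\le e^{-n/2}$, and $\Pr[\lambda_1(W)\le s/n]=O(\sqrt s)$ (Edelman, 1988). So for an absolute constant $c_1>0$, with probability at least $0.95$,

$$c_1n^{-2}I\preceq H\preceq I. \tag{8}$$

For $2\le r<n/2$, let $W'$ be the leading $(n-r)\times(n-r)$ block of $W$. The inverse Wishart formula gives $\mathbb E\operatorname{tr}W'^{-1}=(n-r)/(r-1)\le2n/r$. With probability at least $0.98$, this trace is at most $100n/r$. Interlacing then gives

$$\lambda_{2r+1}(H)\ge\frac{\lambda_{r+1}(W')}{9n}\ge\frac{r}{9n\operatorname{tr}W'^{-1}}\ge\frac{r^2}{900n^2}. \tag{9}$$

*The family.* Let $\mathcal P$ consist of all positive definite matrices $I-UU^\top$, where $U$ is $n\times2r$ with entries in $n^{-4}\mathbb Z\cap[-1,1]$. Then $\ln|\mathcal P|\le10rn\ln n$.

Assume (8) and (9). Put $\tau=\lambda_{2r+1}(H)$, and let $P_0=\min(H/\tau,I)$, defined on eigenvalues. Then

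$$\operatorname{cond}(H,P_0)\le1/\tau,\qquad P_0\succeq c_1n^{-2}I.$$

Moreover $P_0=I-U_0U_0^\top$ for an $n\times2r$ matrix $U_0$ with $\|U_0\|\le1$. Rounding $U_0$ to the grid changes $P_0$ by at most $3n^{-3}$ in norm. This gives $P\in\mathcal P$ with $\operatorname{cond}(P_0,P)\le2$, and so

$$\operatorname{cond}(H,P)\le1800\,n^2/r^2.$$

*The parameters.* Put $r=\big\lfloor q^{1/2}\kappa^{-1/4}/\sqrt{\ln(q\kappa)}\big\rfloor$.

If $r\ge2$, take $n=\lfloor r\sqrt\kappa/50\rfloor$. Then $n>2r$ and $1800n^2/r^2\le\kappa$. Also $10rn\ln n\le r^2\sqrt\kappa\ln(q\kappa)\le q$. So (1) holds with probability at least $0.9$, with $R=n^2/c_1$.

If $r<2$, the second term of the claimed bound is at most $2\sqrt\kappa$. Take $\mathcal P=\{I\}$ and $n=\lfloor\sqrt{c_1\kappa}\rfloor$. Then (8) alone gives (1).

In both cases $n$ is at least a constant times $\kappa^{1/2}+q^{1/2}\kappa^{1/4}/\sqrt{\ln(q\kappa)}$. ∎

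## References

- N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- O. Chapelle and D. Erhan. Improved preconditioner for Hessian free optimization. *NIPS Workshop on Deep Learning and Unsupervised Feature Learning*, 2011.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- W. Gao, Z. Qu, M. Udell and Y. Ye. Scalable approximate optimal diagonal preconditioning. arXiv:2312.15594, 2023.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
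- G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 2006.
- E. H. Lieb and W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 1976.
- P. Lutz, T. Haris, A. Gangrade and V. Saligrama. A transformer-derived iterative preconditioner. arXiv:2611.22941, 2026.
- J. Martens. Deep learning via Hessian-free optimization. *ICML*, 2010.
- J. Martens, I. Sutskever and K. Swersky. Estimating the Hessian by back-propagating curvature. *ICML*, 2012. arXiv:1206.6464.
- B. A. Pearlmutter. Fast exact multiplication by the Hessian. *Neural Computation*, 1994.
- Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.
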